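# When Is the Sum Cheaper Than Its Summands? A Threshold for Cooperative Gradient Coding over Weak Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative gradient coding, clients exchange model updates over unreliable links and then send coded packets to a server that needs only their sum. When the links are poor, the GC⁺ decoder of Weng et al. solves for the individual updates. This work asks whether any code can avoid doing so. Each of $M$ clients has $s$ neighbors, hears each with probability $\rho$, and loses its uplink with probability $q$. We normalize the delivered load so that recovering every update costs one, and assume $s\rho\gg\ln M$. If $(1-q)s\rho^2\to c$, the optimal load lies asymptotically between $e^{-c}$ and $(1+e^{-c/2})/2$. The lower bound holds for all codes, linear or not, and for updates of any length. Thus, for $\rho\ll s^{-1/2}$, the sum costs as much as all of its summands, and a strong converse holds. For every $c>0$, a code built from pairs of updates saves a constant fraction of the load. Its saving is within a factor of four of the best possible.

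## I. Introduction

Federated learning trains a model by repeatedly adding updates computed by many clients. The parameter server (PS) needs only the sum, which is as short as a single update. Combining updates inside the network can therefore reduce uplink traffic and conceal individual contributions. Link failures make this difficult, because every update must be counted exactly once.

Gradient coding (GC) [2] recovers the exact sum in the presence of stragglers by replicating data. Ye and Abbe [3] trade replication for shorter packets, and [4], [5] treat arbitrary data assignments. In all these works, the assignment is known when the code is designed.

Weng, Ren, Xiao and Skoglund [1] study cooperative GC (CoGC), in which clients share updates instead of data. The assignment is then drawn by the channel, and each client sees only its own part of it. Standard GC decoding discards the packet of any client that missed a neighbor. Their complementary decoder, GC⁺, keeps these packets and solves for individual updates. This restores reliability over poor links, but it gives up both the compression and the concealment offered by aggregation. It is natural to ask whether this loss comes from the particular code or is forced by the network.

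The closest models remove this uncertainty. In hierarchical coded aggregation [6]–[8], helpers are told the full erasure matrix. In [9], they exchange messages before answering. Chen et al. [10] show that failures make sums expensive in a different setting, with interactive protocols and adversarial crashes. These results do not determine the cost of CoGC.

### A. Contributions

We show that the answer is governed by the probability that two updates reach a common client whose uplink works.

**(C1)** We prove a converse for arbitrary encoders and decoders on arbitrary topologies. If two updates meet with probability about $\pi$, then the received packets, together with a random $\pi$-fraction of the updates, reveal almost every other update. Hence at most a $\pi$-fraction of the load can be saved.

**(C2)** For $s\rho^2\to0$, we determine the optimal load and prove a strong converse. Decoding every update, as GC⁺ does, is optimal among all codes in this regime.

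**(C3)** We construct a linear code that saves at least a $\pi/4$-fraction. It works for every fixed $\pi\in(0,1)$, although a constant fraction of neighboring pairs never meet and no client knows which.

The converse uses re-simulation of messages, an idea related to the residual-function attack in secure computation [11]. The array underlying our code appears in product-matrix regenerating codes [12] and in bipartite rigidity [13]. Its analysis uses the duality with tensor codes [14], the symmetry method of Kudekar et al. [15], and a closure argument of the kind used in [16]. Our contribution is the load characterization and the code that brings these tools to it.

### B. Paper Organization

Section II gives the model and the main theorem. Section III proves the converse. Section IV describes the code, and Section V analyzes its reliability. Section VI concludes. The appendices contain the remaining proofs.

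## II. System Model and Main Result

### A. Communication Model

Client $k\in[M]$ holds a quantized update $g_k$ in a finite abelian group $\mathbb A$ with $|\mathbb A|\ge2$, for example $\mathbb F^D$. The updates are independent and uniform.

In the sharing phase, client $m$ hears client $k$ with probability $\rho_{mk}$, where $\rho_{mm}=1$. Let $\mathcal S_m$ be the set it hears. Each uplink fails with a fixed probability $q\in(0,1)$. All links are independent of one another and of the updates.

The *cyclic network* of [1] has $\rho_{mk}=\rho$ for $k\in\{m+1,\dots,m+s\}$ modulo $M$, and no other links between distinct clients. Here $s\le M-1$.

### B. Codes and Load

**Definition 1 (Cooperative Code).** Client $m$ sends a packet
$$Y_m=f_m\big(\mathcal S_m,(g_k)_{k\in\mathcal S_m},\omega\big)$$
from an alphabet of size at most $|\mathbb A|^R$. The functions $f_m$ are arbitrary, and $\omega$ is common randomness independent of the links and updates.

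The *state* $\xi_m$ equals $\mathcal S_m$ if the uplink of $m$ works, and $\emptyset$ otherwise. The PS estimates $\sum_kg_k$ from
$$\mathcal O=\big(\omega,\ \xi,\ (Y_m)_{m:\,\xi_m\ne\emptyset}\big).$$
Its error probability is $\epsilon$, and the *delivered load* is $\Lambda=(1-q)R$.

Headers are free in this model. Secret keys can be included in $\omega$, which only strengthens a lower bound on the load. Recovering all updates requires $\Lambda\ge1-o(1)$.

### C. Main Result

**Theorem 1.** Consider cyclic networks with $M\to\infty$ and
$$\frac{s\rho}{\ln M}\to\infty,\qquad (1-q)s\rho^2\to c\in[0,\infty).$$

(a) Every sequence of codes with $\epsilon\to0$ satisfies
$$\liminf\Lambda\ \ge\ e^{-c}.$$

(b) For every finite field $\mathbb F$, there are linear codes for $\mathbb A=\mathbb F^D$, with $D=o(s^{3/2})$, such that $\epsilon\to0$ and
$$\limsup\Lambda\ \le\ \frac{1+e^{-c/2}}2 .$$

(c) If $c=0$, $|\mathbb A|\to\infty$ and $\limsup\Lambda<1$, then $\epsilon\to1$.

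The limiting probability that the updates of two adjacent clients meet at a client with a working uplink is $\pi=1-e^{-c}$. Since $1-e^{-c}\le2(1-e^{-c/2})$, the optimal saving $1-\Lambda$ lies asymptotically between $\pi/4$ and $\pi$.

**Remark 1 (The Obstacle Is Local Knowledge).** Suppose the clients knew all link states. Split them randomly into $u=\lfloor(1-q)s\rho/(3\ln M)\rfloor$ classes. By a union bound, with high probability every update is heard in every class by a client with a working uplink. Class $i$ can then aggregate the $i$-th of $u$ slices, assigning each update to one member. This gives $R=1/u\to0$. Theorem 1(a) is therefore not a cut-set effect.

## III. A Converse for All Codes

This section allows any topology with $\rho_{mk}\le\rho\le q$ for $m\ne k$. Let $\mathcal N_k=\{m:k\in\xi_m\}$ be the set of clients whose delivered packets can depend on $g_k$. Choose an integer $a$ and a number $\beta$ such that $\Pr[|\mathcal N_k|>a]\le\beta$ for all $k$. Put
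$$\alpha=1-(1-\rho/q)(1-\rho)^a .$$

To isolate $g_k$, the PS can discard the packets from $\mathcal N_k$, simulate replacements, and decode a second time. The replacements may use fresh link states. Simulating them therefore requires only a fresh random set of updates.

**Lemma 1 (Replay).** Fix $k$. Let $\mathcal P$ contain each other client independently with probability $\alpha$, independently of the system. Then $g_k$ can be estimated from $(\mathcal O,\mathcal P,g_{\mathcal P})$ with error probability at most $2\epsilon+\beta$.

*Proof.* Obtain $\xi^-$ from $\xi$ by replacing every state that contains $k$ with $\emptyset$. Draw $\xi'$ from the conditional law of $\xi$ given $\xi^-$, using fresh randomness. Obtain $g'$ from $g$ by replacing $g_k$ with a fresh uniform $g_k'$.

The triple $(\xi',g',\omega)$ has the same law as $(\xi,g,\omega)$. The decoder therefore errs on it with probability $\epsilon$. If both runs are correct, their outputs differ by $g_k-g'_k$, which determines $g_k$.

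It remains to show that the PS can carry out the second run. Set
$$\mathcal N'=\{m:k\in\xi'_m\},\qquad \mathcal U=\Big(\bigcup_{m\in\mathcal N'}\xi'_m\Big)\setminus\{k\}.$$
A nonempty state $\xi'_m$ with $m\notin\mathcal N'$ equals $\xi_m$, so its packet has already been received. The other packets can be computed from $\xi'$, $\omega$, $g'_k$ and $g_{\mathcal U}$. We now generate $\xi'$ so that $\mathcal U\subseteq\mathcal P$ whenever $|\mathcal N'|\le a$.

Given $\xi$, the states $\xi'_m$ are independent, and for $m\ne k$,
$$\Pr[m\in\mathcal N'\mid\xi]\le\frac{(1-q)\rho_{mk}}{q+(1-q)\rho_{mk}}\le\frac\rho q .$$
Given also $\mathcal N'$, the links into $m\in\mathcal N'$ from clients $j\notin\{m,k\}$ retain their original independent laws. Let $\mathcal H$ be the set of clients $j$ for which at least one such link works. Membership in $\mathcal H$ is conditionally independent across clients, with probability at most $1-(1-\rho)^{|\mathcal N'|}$. Moreover, $\mathcal U=(\mathcal N'\setminus\{k\})\cup\mathcal H$.

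Represent $\mathcal P$ as the union of independent random sets $\mathcal P_1$ and $\mathcal P_2$, of densities $\rho/q$ and $1-(1-\rho)^a$. Generate $\mathcal N'\setminus\{k\}$ by thinning $\mathcal P_1$. If $|\mathcal N'|\le a$, generate $\mathcal H$ by thinning $\mathcal P_2$. Complete $\xi'$ according to its conditional law.

This procedure uses only $\xi$, $\mathcal P$ and fresh randomness. Since $\mathcal N'$ has the law of $\mathcal N_k$, it fails to give $\mathcal U\subseteq\mathcal P$ with probability at most $\beta$. ∎

Entropies below are in bits, and $h_2$ is the binary entropy function.

**Theorem 2.** If $\delta=2\epsilon+\beta\le1/2$, then every code satisfies
$$\Lambda\ \ge\ \frac{I(g;\mathcal O)}{M\log|\mathbb A|}\ \ge\ (1-\rho/q)(1-\rho)^a\big(1-\delta-h_2(\delta)\big).$$

*Proof.* The pair $(\xi,\omega)$ is independent of $g$, and $(1-q)M$ packets arrive on average. This gives the first inequality.

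For the second, assign independent uniform labels in $[0,1]$ to the clients. Apply the chain rule in label order and average:
$$H(g\mid\mathcal O)=\sum_k\int_0^1H\big(g_k\mid\mathcal O,\mathcal P_u,g_{\mathcal P_u}\big)\,du. \tag{1}$$
Here $\mathcal P_u$ consists of the clients other than $k$ with label below $u$.

The integrand is nonincreasing in $u$ and at most $\log|\mathbb A|$. For $u\ge\alpha$, Lemma 1 and Fano's inequality bound it by $(\delta+h_2(\delta))\log|\mathbb A|$. Subtracting (1) from $H(g)=M\log|\mathbb A|$ proves the claim. ∎

*Proof of Theorem 1(a).* The hypotheses imply $s\to\infty$ and $\rho\to0$. The variable $|\mathcal N_k|$ is at most one plus a binomial variable of mean $\mu=(1-q)s\rho\to\infty$. Take $a=\lceil\mu+\mu^{2/3}\rceil+1$. Then $\beta\to0$ and $(1-\rho)^a\to e^{-c}$, and Theorem 2 applies. ∎

Part (c) is proved in Appendix B by repeating the replay.

**Remark 2 (Privacy).** Lemma 1 remains valid if clients use independent private coins in both phases, for instance to secret-share their updates. The clients in $\mathcal P$ then disclose their coins as well, and the PS draws fresh coins for $k$. For $c=0$, a PS that colludes with a vanishing random fraction of the clients thus learns almost every update. This statement does not cover correlated secret keys.

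## IV. The Proposed Code: Coding on Pairs

### A. The Case $c=0$

Here it suffices to deliver every update. Fix a small $\eta>0$ and put $d=\lfloor(1-\eta)(1-q)s\rho\rfloor$. Encode each update with an $[s,d]$ Reed–Solomon code over an extension of $\mathbb F$, and assign one coded symbol to each potential receiver. Each client forwards its assigned symbol of every neighbor it hears, up to $(1+\eta)s\rho$ symbols.

By Chernoff bounds, except with probability $2Me^{-\Omega(s\rho)}$, no client exceeds this limit and at least $d$ symbols of every update arrive. The load tends to $(1+\eta)/(1-\eta)$, and $D=O(d\log s)$. Letting $\eta\to0$ slowly proves Theorem 1(b) for $c=0$.

### B. The Pair Array

From now on $c>0$, so $\rho=\Theta(s^{-1/2})$ and $\ln M=o(\sqrt s)$. Fix $0<x<1-e^{-c/2}$ and set
$$n=\big\lceil s^{1/4}\sqrt{\ln M}\,\big\rceil,\qquad d=\lfloor xn\rfloor,\qquad c_0=-2\ln(1-x)<c .$$
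Then
$$n\rho\to0,\qquad n/\ln M\to\infty,\qquad s\le n^4. \tag{2}$$
Let $\mathbb L$ be the smallest extension of $\mathbb F$ with at least $4^{n^2}$ elements. Updates are vectors in $\mathbb L^d$, so $D=O(n^3)=o(s^{3/2})$.

A *group* consists of $n$ left and $n$ right clients. Let $Z,Z'\in\mathbb L^{n\times d}$ have rows $z_k,z'_j$, which will be scalar multiples of their updates. For fixed $\Phi,\Psi\in\mathbb L^{n\times d}$ with rows $\phi_k,\psi_j$, define
$$C=Z\Psi^{\mathsf T}+\Phi Z'^{\mathsf T},\qquad C_{kj}=\langle z_k,\psi_j\rangle+\langle\phi_k,z'_j\rangle. \tag{3}$$
Any client that hears left client $k$ and right client $j$ can compute $C_{kj}$.

We regard the entries of $C$ as linear forms in $(Z,Z')$, and choose $\Phi,\Psi$ *generically*. This means that any $d$ rows of either matrix are independent, and that every set of entries has the rank it would have for indeterminate $\Phi,\Psi$. Such a choice exists, because it requires the nonvanishing of a nonzero polynomial of degree at most $n^22^{n^2}+n2^{n+1}<|\mathbb L|$. The rank of a set of entries is then invariant under row and column permutations.

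**Lemma 2 (The Array Contains the Sum).** The entries of $C$ span a space of dimension $K=2dn-d^2$. For suitable scalings of the updates, $C$ determines the sum of the group.

*Proof.* The arrays (3) form the space $(\mathbb L^n\otimes\operatorname{col}\Psi)+(\operatorname{col}\Phi\otimes\mathbb L^n)$, which has dimension $K$.

Any $d+1$ rows of $\Phi$ satisfy a relation with all coefficients nonzero. Since $|\mathbb L|>n$, there is a vector $\lambda$ with no zero entry and $\lambda^{\mathsf T}\Phi=0$. Set $z_k=g_k/\lambda_k$ for the left clients. Then $\lambda^{\mathsf T}C=(\sum_kg_k)^{\mathsf T}\Psi^{\mathsf T}$, which determines the left sum. The right sum is treated symmetrically. ∎

The $2n$ updates occupy $2dn$ symbols. The array is smaller by the factor $K/(2dn)\to1-x/2$, and this is the source of the saving.

### C. Transmission

Fix $\eta>0$ small enough that $(1-3\eta)c>c_0$. Put
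$$G=\Big\lceil\frac{\eta s}{2n}\Big\rceil,\qquad w=2nG,\qquad N_1=\lceil(1-3\eta)(1-q)s\rceil,\qquad \ell=\Big\lceil\frac{GK}{N_1}\Big\rceil .$$
Note that $\ell=\Theta(n)$.

▶ **Grouping.** Divide the clients into consecutive *segments* of length $w$, each made of $G$ groups. Pad the last segment with zero updates whose links are simulated using $\omega$. A client *serves* a segment if all real members of the segment are among its $s$ neighbors.

▶ **Offering.** In each group that it serves, a client checks whether it has heard at least one left and one right member. If so, it selects one of each uniformly among those heard and *offers* the corresponding entry of $C$.

▶ **Mixing.** For each segment that it serves, the client sends $\ell$ uniformly random linear combinations of its offers in that segment. The selections and coefficients are determined by $\omega$ and $\mathcal S_m$.

▶ **Decoding.** The PS solves for all arrays and applies Lemma 2.

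A client serves at most $s/w+1$ segments. Consequently,
$$\Lambda\le(1-q)\Big(\frac sw+1\Big)\frac\ell d\ \longrightarrow\ \frac{1+\eta}{1-3\eta}\Big(1-\frac x2\Big). \tag{4}$$

## V. Reliability Analysis

Given the uplink states, offers are independent across serving clients and groups. Each is present with probability
$$\sigma=\big(1-(1-\rho)^n\big)^2\sim n^2\rho^2,$$
and is then uniform on $[n]^2$.

For one group and $i$ serving clients, let $\Delta_i$ be $K$ minus the rank of their offers. Our parameters satisfy $\sigma N_1/n^2\to(1-3\eta)c>c_0$. Implied constants below may depend on $c,q,x,\eta$.

### A. The Offers Determine the Array

**Lemma 3 (Spanning).** $\Pr[\Delta_{N_1}>0]\le e^{-\Omega(n)}$.

The proof is in Appendix A. The offers cover about a $1-e^{-(1-3\eta)c}$ fraction of the entries. This exceeds the limiting rate $\lim K/n^2=1-e^{-c_0}$, so the lemma says that the array can be completed whenever a dimension count allows it with some slack.

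**Lemma 4 (Convexity and Concentration).** The sequence $\mathbb E\Delta_i$ is convex. For $0\le\kappa\le1$,
$$\mathbb Ee^{\kappa\Delta_i}\le\exp\big(\kappa\,\mathbb E\Delta_i+\kappa^2\sigma i\big).$$

*Proof.* The difference $\mathbb E\Delta_i-\mathbb E\Delta_{i+1}$ is $\sigma$ times the probability that a uniform entry lies outside the span of the first $i$ clients' offers. It is therefore nonincreasing.

Now reveal the clients one at a time. Relative to making no offer, a client lowers $\Delta_i$ by at most one. Each martingale difference thus has absolute value at most one and conditional variance at most $\sigma$. Apply $e^y\le1+y+y^2$ for $|y|\le1$. ∎

### B. The Offers Fit into the Packets

We use the following form of Rado's theorem [17]. Let $W_1,\dots,W_N$ be subspaces of $W$ such that
$$\dim W-\dim\sum_{m\in\mathcal B}W_m\le\ell\,(N-|\mathcal B|)\qquad\text{for all }\mathcal B\subseteq[N]. \tag{5}$$
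Then one can choose $\ell$ vectors from each $W_m$ that together span $W$. By the Schwartz–Zippel lemma, uniformly random choices do so with probability at least $1-\dim W/|\mathbb L|$.

*Proof of Theorem 1(b) for $c>0$.* Fix a segment. At least $s-w+1$ clients serve it. Except with probability $e^{-\Omega(s)}$, at least
$$N=\lceil(1-2\eta)(1-q)s\rceil$$
of them have working uplinks. Condition on the uplinks and select $N$ such clients.

Let $W$ be the $GK$-dimensional span of the segment's array entries, and let $W_m$ be the span of the offers of client $m$. For $|\mathcal B|=i$, the left side of (5), denoted by $\Delta(\mathcal B)$, is a sum of $G$ independent copies of $\Delta_i$. Lemma 3 gives $\mathbb E\Delta_{N_1}\le1$ for large $n$. We verify (5) in two ranges, using $\kappa=n^{-3/4}$.

*Sets with $i\le N_1$.* By convexity,
$$G\,\mathbb E\Delta_i\le GK(1-i/N_1)+G\le\ell(N_1-i)+G .$$
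Lemma 4 and Markov's inequality bound the probability that $\mathcal B$ violates (5) by
$$\exp\big(-\kappa\ell(N-N_1)+\kappa G+G\kappa^2\sigma N\big)=\exp\big(-\Omega(sn^{1/4})\big).$$
Here we used $N-N_1=\Omega(s)$, $G=O(s/n)$ and $\sigma N=O(n^2)$. The union bound over at most $2^N$ sets gives $e^{-\Omega(s)}$.

*Sets with $i>N_1$.* Monotonicity, the Cauchy–Schwarz inequality, and Lemmas 3 and 4 give
$$\mathbb Ee^{\kappa\Delta_i}-1\le\Big(\mathbb Ee^{2\kappa\Delta_{N_1}}\,\Pr[\Delta_{N_1}>0]\Big)^{1/2}\le e^{O(\sqrt n)-\Omega(n)} .$$
Since $G\le n^4$, it follows that $\mathbb Ee^{\kappa\Delta(\mathcal B)}-1\le e^{-\Omega(n)}$, uniformly in $\mathcal B$. Writing $b=N-i$, we obtain
$$\Pr[\Delta(\mathcal B)\ge\ell b+1]\le\frac{e^{-\Omega(n)}}{e^{\kappa(\ell b+1)}-1}\le\kappa^{-1}e^{-\Omega(n)}e^{-\kappa\ell b}.$$
The sum over these sets is at most
$$\kappa^{-1}e^{-\Omega(n)}\big(1+e^{-\kappa\ell}\big)^N=e^{-\Omega(n)},$$
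because $\kappa\ell=\Omega(n^{1/4})$ and $N\le n^4$.

Thus (5) fails with probability $e^{-\Omega(n)}$. Random mixing adds at most $GK/|\mathbb L|=e^{-\Omega(n)}$. There are at most $M$ segments, so (2) yields $\epsilon\to0$.

Finally, let $x\uparrow1-e^{-c/2}$ and $\eta\downarrow0$ sufficiently slowly. The bound (4) tends to $(1+e^{-c/2})/2$. ∎

**Remark 3 (Repeated Communication).** GC⁺ may use a fixed number $t$ of independent sharing rounds, with each packet depending only on what was heard in its own round. Treat each client–round pair as a separate sender, and replace $\rho/q$ by $t\rho/q$ in Lemma 1. The proofs then give Theorem 1 with $\Lambda=t(1-q)R$ and $c=\lim t(1-q)s\rho^2$.

## VI. Conclusion

Uplink compression in CoGC begins at link success probability $\rho\asymp s^{-1/2}$. Below this scale, no code delivers the sum at a lower asymptotic load than is needed for all updates. At this scale, the optimal saving is proportional to the probability that two updates meet, and coding on pairs attains it within a factor of four.

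The exact load for $c>0$ remains open. The converse also becomes trivial as $s\rho^2\to\infty$, so it does not settle nonlinear coding over links of constant quality.

## Appendix A: Proof of Lemma 3

The *deficiency* of a set $E$ of entries is $\operatorname{def}(E)=K-\operatorname{rank}(E)$. Let $E_\theta$ contain each entry independently with probability $\theta$. Put
$$\theta_0=1-e^{-c_0}=1-(1-x)^2>x .$$
We first show that slightly more than $\theta_0n^2$ random entries nearly span the array. We then remove the remaining deficiency.

**Lemma 5 (Near Spanning).** For each fixed $\theta\in(\theta_0,1)$, there is $\gamma\in(0,1/8]$ such that $\mathbb E\operatorname{def}(E_\theta)\le n^{2-4\gamma}$ for large $n$.

*Proof.* Fix an entry $e$, and let $f(u)$ be the probability that $E_u\setminus\{e\}$ spans $e$. By symmetry, $f$ does not depend on $e$. Differentiating the expected rank gives
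$$\mathbb E\operatorname{def}(E_u)=n^2\int_u^1(1-f),\qquad \int_0^1(1-f)=\frac K{n^2}\to\theta_0. \tag{6}$$
Since $0<K<n^2$, symmetry also gives $f(0)=0$ and $f(1)=1$.

Let $I_{e'}$ be the probability that $e'$ is pivotal for this increasing event. Russo's formula and Talagrand's inequality [18] state that, for an absolute constant $c_T>0$,
$$f'=\sum_{e'}I_{e'}\ \ge\ c_T\,f(1-f)\ln\frac1{2\max_{e'}I_{e'}} .$$
The row and column permutations fixing $e$ have orbits of size at least $n-1$ on the other entries. Hence $\max I_{e'}\le f'/(n-1)$.

If $f'\le\sqrt n/4$, the logarithm above is at least $\frac12\ln n$. Otherwise, $f'\ge\sqrt n\,f(1-f)$. In either case, $f'\ge c_2f(1-f)\ln n$ for an absolute constant $c_2>0$ and large $n$.

Let $f(u_*)=1/2$. Integrating this differential inequality gives
$$f(u)\le n^{-c_2(u_*-u)}\quad(u\le u_*),\qquad 1-f(u)\le n^{-c_2(u-u_*)}\quad(u\ge u_*).$$
The second identity in (6) forces $u_*\to\theta_0$. The first then proves the lemma. ∎

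**Lemma 6 (Sparse Gaps Can Be Filled).** Fix $\gamma\in(0,1)$ and let $n$ be large. Suppose $\mathcal I,\mathcal J\subseteq[n]$ have size at least $(1+x)n/2$. If $E\subseteq\mathcal I\times\mathcal J$ misses at most $n^{1-\gamma}$ entries in each row and each column of this rectangle, then $E$ spans the rectangle.

*Proof.* Whenever $\Phi_{\mathcal I}$ and $\Psi_{\mathcal J}$ have full column rank, the rectangle has rank $d(|\mathcal I|+|\mathcal J|)-d^2$. Its arrays are exactly those satisfying
$$UCV^{\mathsf T}=0,$$
where the rows of $U$ and $V$ are bases of the left kernels of $\Phi_{\mathcal I}$ and $\Psi_{\mathcal J}$.

Specialization cannot increase the rank of $E$. It therefore suffices to find one pair $U,V$, of full row ranks $|\mathcal I|-d$ and $|\mathcal J|-d$, for which no nonzero solution $C$ is supported on the missing entries.

Put $b=\lceil3/\gamma\rceil$ and $h=\lceil3b/(1-x)\rceil$. Order $\mathcal I$ randomly and cut it into classes of size $h$, with a possibly smaller last class. The probability that some column has more than $b$ missing entries in some class is at most
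$$n^2\,2^h\,(2n^{-\gamma})^{b+1}=o(1).$$
Fix a partition for which this does not occur.

Let $U_0$ be block diagonal, with one block per class. Each block is a Vandermonde matrix with $b$ rows and distinct nodes. The total number of rows is at most $(1-x)n/3+b\le|\mathcal I|-d$, so we can choose $U$ with row space containing that of $U_0$. Choose $V$ to be a Vandermonde matrix with distinct nodes.

Suppose $UCV^{\mathsf T}=0$ and $C$ is supported on the missing entries. Let $C_1$ consist of the rows in one class, and let $U_1$ be the corresponding block. Then $U_1C_1V^{\mathsf T}=0$.

The matrix $U_1C_1$ has at most $hn^{1-\gamma}\le|\mathcal J|-d$ nonzero columns. The corresponding columns of $V$ are independent, so $U_1C_1=0$. Each column of $C_1$ has at most $b$ nonzero entries, and hence $C_1=0$. This holds for every class. ∎

*Proof of Lemma 3.* Fix $c_1$ with $c_0<c_1<(1-3\eta)c$, and put $\theta=1-e^{-c_1}$. Take $\gamma$ from Lemma 5.

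Represent the offers as the first $\mathrm{Bin}(N_1,\sigma)$ terms of an infinite sequence of independent uniform entries. An initial segment of independent $\mathrm{Poisson}(c_1n^2)$ length forms a copy of $E_\theta$. For some constant $\zeta>0$, the offers include this segment and the next $\lceil\zeta n^2\rceil$ terms, except with probability $e^{-\Omega(n^2)}$.

Changing one entry of $E_\theta$ changes its deficiency by at most one. By Lemma 5, the bounded differences inequality and Chernoff bounds, the following hold except with probability $e^{-\Omega(n)}$:

1. $\operatorname{def}(E_\theta)\le2n^{2-4\gamma}$.
2. Every row and every column contains at least $(x+\theta)n/2$ entries of $E_\theta$.

Now reveal the next $\lceil\zeta n^2\rceil$ terms. As long as more than $n^{2-2\gamma}$ entries are unspanned, each term lowers the deficiency with conditional probability at least $n^{-2\gamma}$. A $\mathrm{Bin}(\lceil\zeta n^2\rceil,n^{-2\gamma})$ variable exceeds $2n^{2-4\gamma}$ except with probability $e^{-\Omega(n)}$. Outside this exceptional event, at most $n^{2-2\gamma}$ entries remain unspanned.

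Delete every row and column containing more than $n^{1-\gamma}$ unspanned entries. At most $n^{1-\gamma}$ of each are deleted. By Lemma 6, the offers span the remaining rectangle $\mathcal I\times\mathcal J$.

Finally, let $C$ be an array (3) that vanishes on all offers, and hence on $\mathcal I\times\mathcal J$. For any row $k$, write $\phi_k=\sum_{i\in\mathcal I}a_i\phi_i$. For $j\in\mathcal J$,
$$C_{kj}=C_{kj}-\sum_{i\in\mathcal I}a_iC_{ij}=\Big\langle z_k-\sum_{i\in\mathcal I}a_iz_i,\ \psi_j\Big\rangle .$$
By property 2 and $\theta>x$, this vanishes for at least $d$ indices $j\in\mathcal J$. Any $d$ of the $\psi_j$ are independent, so it vanishes for all $j\in\mathcal J$.

Thus $C=0$ on $[n]\times\mathcal J$. Applying the same argument to the columns gives $C=0$. The offers therefore span all entries. ∎

## Appendix B: Proof of Theorem 1(c)

Let $\mathcal E$ be the event of correct decoding. Suppose that $\Pr[\mathcal E]\ge p_0>0$ along a subsequence. Since $c=0$, the choice of $a$ in Section III gives $\alpha,\beta\to0$.

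Fix an integer $r$ and a client $k$. Perform $r$ replays as in Lemma 1, using independent sets $\mathcal P$. Their union has density at most $r\alpha$ and is independent of the real run.

Given $\xi^-$, $\omega$ and the updates other than $g_k$, the real run and the replays are independent and identically distributed. The probability that the real run is the only correct one is therefore at most $1/(r+1)$.

Conditioned on $\mathcal E$, the PS thus obtains a list of $r$ candidates that misses $g_k$ with probability at most
$$\delta_r=\frac1{p_0}\Big(\frac1{r+1}+r\beta\Big).$$
Apply (1) under the conditional law, together with Fano's inequality for lists:
$$H(g\mid\mathcal O,\mathcal E)\le M\big[(r\alpha+\delta_r)\log|\mathbb A|+\log(2r)\big]. \tag{7}$$

On the other hand, conditioning on $\mathcal E$ changes the joint law by relative entropy at most $\log(1/p_0)$. Hence
$$H(g\mid\xi,\omega,\mathcal E)\ge M\log|\mathbb A|-\log(1/p_0).$$
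By the Cauchy–Schwarz inequality, the conditional mean number of delivered packets is $(1-q)M+O(\sqrt{M/p_0})$. It follows that
$$H(g\mid\mathcal O,\mathcal E)\ge(1-\Lambda-o(1))\,M\log|\mathbb A|. \tag{8}$$

Comparing (7) and (8), and using $|\mathbb A|\to\infty$, gives $\liminf\Lambda\ge1-1/(p_0(r+1))$ along the subsequence. Since $r$ is arbitrary, this contradicts $\limsup\Lambda<1$. ∎
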